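# How Much Can a Graph Help? Optimal Warm-Start Mixing of Likelihood-Blind MCMC in Bayesian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-enabled MCMC updates a prior known through a reservoir of draws by running a Markov chain on a graph built from those draws. The existing mixing time bound makes no use of the graph. We determine how much the best graph can gain when it is built without the new data. We consider linear regression, and logistic regression with bounded covariates, in dimension $d\ge2$. The prior has a positive continuous density, the data are generated from the model, and the Gram matrix of the design has known eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and a uniformly random orientation. For large reservoirs, the optimal mixing time from a warm start is, with high probability, of order

$$
\tau=\frac{\sqrt{1+\sum_j\lambda_j+\sum_{i<j}\lambda_i\lambda_j}}{1+\lambda_d}.
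$$

The lower bound covers every reversible sampler whose proposals do not depend on the data, and an explicit unweighted graph attains it. The constants are uniform over designs.

For linear regression with a standard Gaussian prior, the constants are also independent of the dimension. There the existing bound is governed by $\prod_j(1+\lambda_j)^{1/2}$, and the numerator of $\tau$ is obtained by truncating the expansion of this product at degree two. If the design has rank at most two and $d\ge3$, no graph built without the data improves the order of the existing bound. A preconditioned Crank–Nicolson sampler whose step size ignores $\lambda_1$ also attains $\tau$.

## 1 Introduction

When a Bayesian analysis is spread over institutions that cannot pool their records, a posterior is often handed on as a collection of Monte Carlo draws. The recipient must combine these draws with its own likelihood. A large collection describes the inherited posterior well, but it makes every evaluation of a kernel density estimate expensive.

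Zhong, Ji and Zheng (2024) remove this expense with Federated Latent Graph MCMC (FLaG-MCMC). Their chain keeps track of one reservoir element at a time. It proposes either a neighbor of that element in a graph or, with probability $\rho$, a uniformly chosen element. The cost of an iteration does not grow with the reservoir size $B$.

The number of iterations is less well understood. When the proposal kernel equals the smoothing kernel, their Theorem 3.3 gives

$$
t_{\rm mix}(\varepsilon)\le\Big\lceil\frac{\kappa}{\rho}\log\frac1\varepsilon\Big\rceil,
\qquad
\kappa:=\frac{\sup_\theta L(\theta)}{\int L\,d\widetilde\pi},
\tag{1}
$$

where $L$ is the likelihood and $\widetilde\pi$ is the smoothed reservoir. Only the uniform proposals enter this bound, and it is smallest when the graph is switched off. It therefore leaves open what the graph contributes, and what a better graph could contribute.

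All the graphs proposed for FLaG-MCMC are functions of the reservoir, and none uses the recipient's data. We call such constructions *likelihood-blind*. For the regression models above and large reservoirs, we find the order of the best warm-start mixing time they can achieve.

A heuristic calculation for a standard Gaussian prior suggests the answer. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. A blind step with variance $s\le1$ per coordinate is accepted with probability roughly $\det(I+s\Lambda)^{-1/2}$. Crossing the posterior in its widest direction takes about $1/\{s(1+\lambda_d)\}$ accepted steps. With $e_k$ denoting the $k$th elementary symmetric polynomial of the eigenvalues, the cost is about

$$
\frac{\sqrt{s^{-2}+e_1s^{-1}+e_2+e_3s+e_4s^2+\cdots}}{1+\lambda_d}.
$$

Shorter steps suppress $e_3,e_4,\dots$, but they cannot reduce the first three terms. We prove that no other blind proposal in a reversible sampler can do so either.

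**Contributions.** First, we prove a lower bound of order $\tau$ for all reversible likelihood-blind samplers, under a uniformly random orientation of the design. It allows arbitrary graphs, edge weights, auxiliary variables and acceptance rules, and it is non-asymptotic in $B$. Second, we construct an unweighted graph on which the unchanged FLaG-MCMC transition mixes from warm starts in $O(\tau)$ iterations as $B\to\infty$. Third, for Gaussian linear regression we obtain dimension-free constants. In that case we also show that the preconditioned Crank–Nicolson (pCN) algorithm is an optimal blind sampler up to constants, and that $k$-nearest-neighbor graphs with $k=o(B)$ retain a full determinant in their mixing time as $B\to\infty$.

**Related work.** The constant $\kappa$ gives the exact convergence rate of the independence sampler (Liu, 1996; Wang, 2022). Optimal scaling theory chooses a step size within a prescribed family of proposals (Roberts, Gelman and Gilks, 1997), and anisotropy is known to lower the optimal acceptance rate (Bédard, 2008; Sherlock and Roberts, 2009). The closest precedent for our formula is the study of ridged densities by Beskos et al. (2018). They compare short diffusive steps with long, rarely accepted steps for random walk Metropolis, and find that the optimal acceptance rate can tend to zero. The heuristic above follows that comparison. Our results optimize over all blind proposals and hold uniformly over the spectrum.

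For pCN (Cotter et al., 2013), Andrieu et al. (2024) give explicit spectral gap bounds, and Kim and Rao (2026) give conditions under which a prior-reversible proposal passes a gap on to the Metropolis chain. The lower bounds of Lee, Shen and Tian (2021) and Hird and Livingstone (2023) concern specified proposal families. Those of Brown and Jones (2022) are expressed through the acceptance probability of a given chain. The fastest-mixing problem of Boyd, Diaconis and Xiao (2004) assumes a known target, and Duan and Bhattacharya (2024) build graphs from approximate draws of the target itself. We know of no earlier matching bounds over all likelihood-blind proposals for general spectra.

Our upper bound uses the conductance method of Lovász and Simonovits (1993) and weak Poincaré inequalities (Andrieu et al., 2022). Treating several proposals per iteration by kernel domination follows Pozza and Zanella (2025).

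**Organization.** Section 2 defines the samplers and constructs the graph. Section 3 states the results, and Section 4 evaluates them for several designs. Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Likelihood-Blind Graph-Enabled MCMC

This section recalls the graph-enabled transition, defines the larger class covered by the lower bound, and describes the graph that attains it.

### 2.1 Posterior Transfer and the Graph-Enabled Transition

We study one stage of posterior transfer. Let $\pi_0$ be the inherited distribution on $\mathbb R^d$, and let $\pi\propto L\pi_0$ be the exact updated posterior. The reservoir supplies centers $m_1,\dots,m_B$. Given a smoothing density $K_h$, define the augmented prior and target by

$$
\mu(d\theta,b)=B^{-1}K_h(\theta-m_b)\,d\theta,
\qquad
\Pi=L\mu/\widehat Z,
\qquad
\widehat Z=\int L\,d\mu .
$$

Their $\theta$-marginals are denoted by $\widetilde\pi$ and $\widehat\pi$. The index $b$ is called the anchor.

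On a graph with neighborhoods $\mathcal N(b)$, FLaG-MCMC proposes an anchor from

$$
q(b,b')=\frac\rho B+(1-\rho)\frac{1\{b'\in\mathcal N(b)\}}{|\mathcal N(b)|}.
$$

We use the version that then draws $\theta'\sim K_h(\cdot-m_{b'})$. It accepts $(\theta',b')$ with probability

$$
\min\Big\{1,\frac{L(\theta')\,q(b',b)}{L(\theta)\,q(b,b')}\Big\}.
\tag{2}
$$

### 2.2 Likelihood-Blind Samplers

More generally, let a state $\omega$ consist of $\theta$ and any auxiliary variables in a standard Borel space. Let $\mu$ be a data-independent distribution of $\omega$ with $\theta$-marginal $\widetilde\pi$, and let $\Pi\propto L\mu$.

A family of $\Pi$-reversible kernels $P$, indexed measurably by the data, is *likelihood-blind with budget $M\ge1$* if there is a Markov kernel $Q$, not depending on the data, such that

$$
P(\omega,A)\le M\,Q(\omega,A)\qquad\text{whenever }\omega\notin A.
\tag{3}
$$

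The kernel $Q$ may depend on the reservoir, on $\pi_0$, and on the spectrum $\Lambda$.

Budget one includes FLaG-MCMC with any graph and any proposal kernel chosen in this way. Budget $M$ includes reversible rules that evaluate the likelihood at $M$ blind candidates before selecting one. It also includes choosing among $M$ prebuilt samplers after seeing the data. Taking $\mu=\pi_0$ covers samplers that know the prior exactly.

### 2.3 The Autoregressive Graph

Let $\gamma=N(0,I_d)$. For $t\in(0,1)$, let $\Gamma_t$ be the joint law of

$$
\theta\sim\gamma,\qquad \theta'=\sqrt{1-t}\,\theta+\sqrt t\,\xi,
\tag{4}
$$

where $\xi\sim\gamma$ is independent of $\theta$. This law is symmetric and rotation invariant. The pCN algorithm proposes the move in (4) and accepts it with probability $\min\{1,L(\theta')/L(\theta)\}$.

The following graph imitates this move on a reservoir. Its parameters are $t$, a radius $r_1$, an integer $l\ge2$, and a constant $A_0\ge1$.

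**Algorithm 1** (Autoregressive graph).

1. Take the centers in $[-r_1,r_1]^d$. Set aside between $2$ and $l^d+1$ of them, so that $l^dn_B$ remain for an integer $n_B$.
2. Split these into $l$ equal blocks by the first coordinate, split each block by the second coordinate, and so on. This gives groups $V_i$ of size $n_B$, lying in boxes $\widehat C_i$ that tile the cube.
3. Make each $V_i$ a clique. For $i\ne j$, join $V_i$ and $V_j$ by any regular bipartite graph of degree $\min\{n_B,\lfloor B\,\Gamma_t(\widehat C_i\times\widehat C_j)/A_0\rfloor\}$.
4. Put all unused anchors in one further clique.

## 3 Theoretical Properties

We measure convergence by the warm-start mixing time

$$
t_{\rm warm}(\varepsilon):=\min\Big\{N:\ \sup_{\nu\le\Pi/\varepsilon}d_{\rm TV}(\nu P^N,\Pi)\le\varepsilon\Big\},
$$

where $\nu$ ranges over probability measures. This is at most the worst-start mixing time $t_{\rm mix}(\varepsilon)$. Thus (1) applies to it, and our lower bounds apply to both. Proposition 3.6 explains why the worst start cannot distinguish between graphs.

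Throughout, $0<\varepsilon\le1/4$ and $0<\delta<1$.

**Assumption 1.** The dimension is $d\ge2$, and $\pi_0$ has a positive continuous density. The covariates are $x_i=Ua_i$, $i=1,\dots,n$, where $U$ is orthogonal and the fixed vectors $a_i$ satisfy

$$
\sum_i a_ia_i^\top=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\ge\dots\ge\lambda_d\ge0 .
$$

The parameter $\theta^*\sim\pi_0$ is independent of $U$. Given both, the responses are independent and follow one of two models:

- linear regression: $y_i\sim N(x_i^\top\theta^*,1)$;
- logistic regression: $y_i\sim\operatorname{Bernoulli}(\operatorname{logit}^{-1}(x_i^\top\theta^*))$, with $|a_i|\le1$.

The data are $(U,y)$. The *Gaussian case* means linear regression with $\pi_0=\gamma$.

**Assumption 2.** As $B\to\infty$, $d_{\rm TV}(\widetilde\pi,\pi_0)\to0$, and $K_h$ converges weakly to the point mass at zero.

**Remark 1.** We condition on the reservoir, whose draws need not be independent of one another. Limits in $B$ keep the design fixed. Under the hypotheses of Theorem 3.2 of Zhong, Ji and Zheng (2024), their proof gives the convergence in Assumption 2 in probability at each stage.

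Write

$$
e_1=\sum_j\lambda_j,\qquad e_2=\sum_{i<j}\lambda_i\lambda_j,\qquad
\tau=\frac{\sqrt{1+e_1+e_2}}{1+\lambda_d}.
$$

Note that $\tau\ge1$.

**Theorem 3.1** (Lower bound for blind samplers). *Suppose Assumption 1 holds and $U$ is uniform on the orthogonal group. Every likelihood-blind sampler with budget $M$ satisfies*

$$
t_{\rm warm}(\varepsilon)\ge c\,\tau/M
$$

*with probability at least $1-\delta-70\,d_{\rm TV}(\widetilde\pi,\pi_0)$. The constant $c>0$ depends only on $\pi_0$ and $\delta$. In the Gaussian case, $c=c_0\delta$ for an absolute constant $c_0>0$.*

The next result shows that this order is attained within the FLaG-MCMC framework.

**Theorem 3.2** (A matching graph). *Suppose Assumptions 1 and 2 hold and $\rho\le1/2$. The parameters of Algorithm 1 can be chosen from $\pi_0,\Lambda,\delta,\varepsilon$ so that, for every fixed $U$, the transition (2) satisfies*

$$
t_{\rm warm}(\varepsilon)\le C\,\tau
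$$

*with probability at least $1-\delta-o(1)$ as $B\to\infty$. The constant $C$ depends only on $\pi_0,\delta,\varepsilon$. In the Gaussian case, $C=C_0\delta^{-1}\log^2(1/\varepsilon)$ for an absolute constant $C_0$.*

When a Gaussian prior is known exactly, a standard algorithm attains the same order.

**Theorem 3.3** (Optimality of pCN). *In the Gaussian case, run pCN with*

$$
t=\frac{c_1\delta}{(1+\lambda_2+\dots+\lambda_d)\log(1/\varepsilon)},
$$

*where $c_1$ is a suitably small absolute constant. For every fixed $U$, with probability at least $1-\delta$,*

$$
t_{\rm warm}(\varepsilon)\le C_0\delta^{-1}\log^2(1/\varepsilon)\,\tau .
$$

For designs of low rank, the lower bound meets (1).

**Corollary 3.4** (No gain up to rank two). *In the Gaussian case, suppose that Assumption 2 holds, $U$ is uniform, and $\operatorname{rank}\Lambda\le\min\{2,d-1\}$. Every sequence of likelihood-blind samplers with budget one satisfies $t_{\rm warm}(\varepsilon)\ge c\,\delta^2\kappa$ with probability at least $1-\delta-o(1)$, where $c>0$ is absolute.*

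In higher rank a gain is available, but it requires edges of a suitable length. The next result covers the choice $k=\lceil\sqrt B\rceil$ in the simulation study of Zhong, Ji and Zheng (2024).

**Proposition 3.5** (Nearest-neighbor graphs). *In the Gaussian case, suppose that Assumption 2 holds and $U$ is uniform. Run (2) with fixed $\rho\in(0,1)$ on the symmetrized $k$-nearest-neighbor graph, where $1\le k=o(B)$. With probability at least $1-\delta-o(1)$,*

$$
t_{\rm warm}(\varepsilon)\ge\frac{\delta}{7\rho}\sqrt{\det(I+\Lambda/2)} .
$$

Finally, the usual holding-time argument for independence samplers extends to the worst start on any graph.

**Proposition 3.6** (Worst start). *Let $L$ be bounded and positive, and let $K_h$ be positive everywhere. On every graph, even one built from the data, the transition (2) satisfies $t_{\rm mix}(\varepsilon)\ge(\kappa-1)\log(1/\varepsilon)$.*

**Remark 2.** The slow state in Proposition 3.6 may pair a near-maximizer of $L$ with a distant anchor. Such states can have negligible posterior probability. The slow start in Theorem 3.1 is the target conditioned on an event of probability at least $0.45$, so the obstruction persists after burn-in.

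## 4 Examples: Linear and Logistic Regression

### 4.1 Gaussian Linear Regression

If $\Lambda$ has rank $r$, then $\kappa$ converges to $\sqrt{\det(I+\Lambda)}\,e^{\chi_r^2/2}$ as $B\to\infty$; see Appendix A.4. The table takes all nonzero eigenvalues equal to $\lambda\ge1$.

| Rank | $\sqrt{\det(I+\Lambda)}$ | Order of $\tau$ |
|---|---|---|
| $r=1$ | $(1+\lambda)^{1/2}$ | $\lambda^{1/2}$ |
| $r=2<d$ | $1+\lambda$ | $\lambda$ |
| $3\le r<d$ | $(1+\lambda)^{r/2}$ | $r\lambda$ |
| $r=d$ | $(1+\lambda)^{d/2}$ | $d$ |

For a general spectrum with $d\ge3$, the ratio $\sqrt{\det(I+\Lambda)}/\tau$ is bounded exactly when $s_3=\lambda_3+\dots+\lambda_d$ is bounded. Indeed, the ratio is at most $(1+s_3)e^{s_3/2}$. For $s_3\ge2$ it is at least $\sqrt{s_3}/3$, because $2e_2\ge s_3e_1$ and $3e_3\ge s_3e_2$. Only information beyond the two leading directions produces a gain.

For the spectrum $(\lambda,1,\dots,1)$ with $\lambda\ge d$, we obtain $\tau\asymp\sqrt{\lambda d}$. For comparison, Theorem 54 of Andrieu et al. (2024) bounds the inverse spectral gap of pCN by order $\lambda d$. That result concerns centered likelihoods and uses a stronger convergence criterion.

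### 4.2 Logistic Regression

Here $e_1\le n$, so $\tau\le1+n$ for every design. For a fixed prior and a large reservoir, the graph of Theorem 3.2 therefore mixes from warm starts in $O(n)$ iterations.

This order is already necessary for a two-arm study. Let $d\ge3$, and assign $n/2$ subjects to each of two orthonormal covariate vectors. Then $\tau=1+n/2$. If all subjects share one unit covariate vector, then $\tau=\sqrt{1+n}$.

## 5 Discussion and Conclusions

For the models of Assumption 1 and large reservoirs, three quantities determine the best warm-start mixing time of a reversible blind sampler: $e_1$, $e_2$ and $\lambda_d$. The obstruction is that the sampler does not know how the likelihood is oriented. A larger reservoir does not remove it, since the lower bound holds even when the prior is known exactly. A data holder who wants a faster reversible chain must let its data shape the proposals, as in the likelihood-informed methods of Cui, Law and Marzouk (2016).

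The upper bound for graphs is asymptotic in $B$, and Algorithm 1 uses a number of groups that is exponential in $d$. We have not determined the smallest reservoir on which $\tau$ is attainable, or the sharp dependence on $\varepsilon$ and $\delta$. Nonreversible chains, and chains that learn their proposals during the run, lie outside the lower bound.

## A Proofs of Theoretical Results

In the Gaussian case, $c$ and $C$ denote absolute constants. Otherwise they may depend on $\pi_0$ and the stated error levels, but never on the design, $U$ or $B$. For a $\Pi$-reversible kernel $P$, write

$$
\mathcal E_P(f)=\frac12\int(f(\omega)-f(\omega'))^2\,\Pi(d\omega)P(\omega,d\omega').
$$

### A.1 Preliminary Lemmas

Let $\Psi=-\log L$ and $W=(I+\Lambda)^{1/2}$. When $U$ is fixed, we use coordinates given by its columns $u_1,\dots,u_d$. In both regression models,

$$
\tfrac14e^{-|\theta|}\Lambda\preceq\nabla^2\Psi(\theta)\preceq\Lambda .
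\tag{5}
$$

**Lemma 1.** *Fix $U$ and $\delta,\sigma\in(0,1)$, and put $z=W(\theta-\theta^*)$. There are $r_0$ and $C$, depending only on $\pi_0,\delta,\sigma$, such that the following hold with probability at least $1-\delta$:*

1. *$|\theta^*|\le r_0$ and $\pi(|\theta|>r_0)\le\sigma$;*
2. *$|W^{-1}\nabla\Psi(\theta)|\le C+|z|$ for all $\theta$;*
3. *on $\{|\theta|\le r_0\}$, the posterior density of $z$ is at most $Ce^{-|z|^2/C}$.*

*Proof.* Choose $r_0$ with $\pi_0(|\theta|>r_0)\le\delta\sigma/3$. The posterior averages to the prior, so Markov's inequality gives (1) of the lemma outside an event of probability $2\delta/3$.

Given $\theta^*$, the score $\nabla\Psi(\theta^*)$ is centered and has covariance at most $\Lambda$. Hence $|W^{-1}\nabla\Psi(\theta^*)|^2\le3d/\delta$ outside an event of probability $\delta/3$. By (5), the Hessian of $\Psi$ in $z$ lies between $0$ and $I$, which gives the second claim.

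Regard $V=\Psi+|\theta|^2/2$ as a function of $z$. Its gradient at zero is bounded by a constant. Its Hessian is at most $I$ everywhere, and at least $\frac14e^{-r_0}I$ on the convex set $\{|\theta|\le r_0\}$, which contains $z=0$. Thus $e^{-V(z)+V(0)}\le Ce^{-|z|^2/C}$ on that set, and $e^{-V(z)+V(0)}\ge c$ on $\{|z|\le1\}$. Both sets lie in $\{|\theta|\le r_0+1\}$, where $\pi_0/\gamma$ is bounded above and away from zero. Normalizing gives the third claim. ∎

**Lemma 2.** *Let $w$ be uniform on the unit sphere, let $\varrho\ge0$, and put $s=\varrho^2/(16d)$. Then*

$$
\mathbb E\,e^{-\varrho^2w^\top\Lambda w/8}\le\frac{4/3}{\sqrt{\det(I+s\Lambda)}},
\qquad
\mathbb E\big[\varrho^2w_d^2\,e^{-\varrho^2w^\top\Lambda w/8}\big]\le\frac{32s}{\sqrt{\det(I+s\Lambda)}} .
$$

*Moreover,*

$$
\frac{\min\{1,s\}}{\sqrt{\det(I+s\Lambda)}}\le\frac1{\sqrt{1+e_1+e_2}} .
\tag{6}
$$

*Proof.* Write $\xi\sim\gamma$ as $|\xi|w$, with $|\xi|$ independent of $w$. Both $\mathbb Ee^{-s\xi^\top\Lambda\xi/2}$ and $\mathbb E[\xi_d^2e^{-s\xi^\top\Lambda\xi/2}]$ are at most $\det(I+s\Lambda)^{-1/2}$.

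Restrict these expectations to $E=\{|\xi|^2\le4d\}$, on which $s|\xi|^2/2\le\varrho^2/8$. The first two claims follow from

$$
\mathbb P(E)\ge\frac34,\qquad
\mathbb E[|\xi|^2;E]\ge d-\frac{\mathbb E|\xi|^4}{4d}=d-\frac{d+2}4\ge\frac d2 .
$$

For (6), use $\det(I+s\Lambda)\ge1+se_1+s^2e_2\ge\min\{1,s\}^2(1+e_1+e_2)$. ∎

### A.2 Proof of Theorem 3.1

Normalize $L(\theta)=p_\theta(y)$ to be the density of the responses. Put $\eta=d_{\rm TV}(\widetilde\pi,\pi_0)$. Let $\widetilde{\mathbb P}$ be the law of the experiment when $\theta^*$ is drawn from $\widetilde\pi$. It is within $\eta$ of the true law $\mathbb P$ in total variation.

**Step 1: an inequality for accepted moves.** Let $f$ be a function of $\theta$, possibly depending on the data. Suppose that

$$
(f(\theta)-f(\theta'))^2\le D_U(\theta,\theta'),
$$

where $D_U$ is symmetric and does not depend on $y$. Let $H_U(\theta,\theta')=\int\sqrt{p_\theta(y)p_{\theta'}(y)}\,dy$ be the Hellinger affinity. We claim that

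$$
\widetilde{\mathbb E}\,\mathcal E_P(f)\le\frac M2\int\mathbb E_U\big[H_UD_U\big](\theta,\theta')\,\mu(d\omega)Q(\omega,d\omega').
\tag{7}
$$

Let $\mathsf N$ be the sum of $\mu(d\omega)Q(\omega,d\omega')$ and its transpose, and let $a$ and $1-a$ be their densities with respect to $\mathsf N$. By (3) and reversibility, the off-diagonal part of $\Pi(d\omega)P(\omega,d\omega')$ has $\mathsf N$-density at most

$$
\frac M{\widehat Z}\min\{aL(\theta),(1-a)L(\theta')\}\le\frac M{2\widehat Z}\sqrt{L(\theta)L(\theta')} .
$$

Consequently,

$$
\widehat Z\,\mathcal E_P(f)\le\frac M2\int\sqrt{L(\theta)L(\theta')}\,D_U(\theta,\theta')\,\mu(d\omega)Q(\omega,d\omega').
$$

Under $\widetilde{\mathbb P}$, the density of $y$ given $U$ is exactly $\widehat Z$. Since $\mu$ and $Q$ do not depend on the data, integrating over $y$ and $U$ proves (7).

**Step 2: a test function.** Let $\mathfrak m$ be the median of $u_d^\top\theta$ under $\pi$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Set

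$$
f(\theta)=\chi(\theta)\operatorname{clip}\Big(A\sqrt{1+\lambda_d}\,(u_d^\top\theta-\mathfrak m)\Big).
$$

In the Gaussian case, take $\chi\equiv1$ and $A=20$. The argument of $\operatorname{clip}$ is then $20$ times a standard normal variable under $\pi$. Hence $\pi(f=1)$ and $\pi(f=-1)$ are both at least $0.48$.

In the general case, apply Lemma 1 with failure probability $\delta/2$ and $\sigma=0.01$. Take a $1$-Lipschitz function $\chi$ with values in $[0,1]$, equal to one for $|\theta|\le r_0$ and to zero for $|\theta|\ge r_0+1$. By the third claim of the lemma, the posterior restricted to $\{|\theta|\le r_0\}$ has a $z_d$-marginal with bounded density. A large constant $A$ therefore gives the same bound of $0.48$ on the event of the lemma.

The joint laws of $(U,y,\theta^*)$ under $\mathbb P$ and $\widetilde{\mathbb P}$ differ by at most $\eta$, as do their data marginals. The triangle inequality gives $\mathbb E\,d_{\rm TV}(\widehat\pi,\pi)\le2\eta$. Applying Markov's inequality at level $0.03$, we obtain

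$$
\Pi(f=1)\ge0.45,\qquad\Pi(f=-1)\ge0.45
\tag{8}
$$

outside an event of probability $\delta/2+67\eta$. In the Gaussian case the term $\delta/2$ is absent.

**Step 3: averaging over the orientation.** We show that

$$
\mathbb E_U[H_UD_U](\theta,\theta')\le C/\tau\qquad\text{for all }\theta,\theta'.
\tag{9}
$$

Put $v=\theta'-\theta$. For $v\ne0$, the vector $w=U^\top v/|v|$ is uniform on the sphere.

In the Gaussian case, $H_U=\exp(-|v|^2w^\top\Lambda w/8)$, and we may take

$$
D_U=\min\{4,\ 400(1+\lambda_d)|v|^2w_d^2\}.
$$

Apply Lemma 2 with $\varrho=|v|$. Use the second entry of the minimum if $s\le1$, and the first if $s>1$. Then (6) gives (9).

In the general case, we may take

$$
D_U=C(1+\lambda_d)\min\{1,|v|^2\}\,1\{\min(|\theta|,|\theta'|)\le r_0+1\}.
$$

By symmetry, assume $|\theta|\le r_0+1$. Both models are natural exponential families, so

$$
-\log H_U=\tfrac12\Psi(\theta)+\tfrac12\Psi(\theta+v)-\Psi(\theta+v/2).
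$$

The right side does not depend on $y$. By convexity it does not increase when $v$ is shortened along its ray. Shortening $v$ to length $\min\{1,|v|\}$ and using (5) gives

$$
H_U\le e^{-\varrho^2w^\top\Lambda w/8},\qquad\varrho^2=\tfrac14e^{-r_0-2}\min\{1,|v|^2\}.
$$

Here $s=\varrho^2/(16d)\le1$ and $D_U\le C(1+\lambda_d)s$. Lemma 2 again gives (9).

By (7), (9) and Markov's inequality,

$$
\mathcal E_P(f)\le CM/(\delta\tau)
\tag{10}
$$

outside an event of $\mathbb P$-probability $\delta/2+\eta$.

**Step 4: a slow warm start.** Suppose (8) holds, and let $\nu=\Pi(\cdot\mid f=1)$. Then $\nu\le\Pi/\varepsilon$. Since $1-x^N\le N(1-x)$ on $[-1,1]$, the spectral theorem gives, for the stationary chain,

$$
\mathbb E(f(X_0)-f(X_N))^2\le2N\mathcal E_P(f).
$$

By reversibility, the left side is at least $8\,\mathbb P(f(X_0)=1,f(X_N)=-1)$. Hence $\nu P^N(f=-1)\le N\mathcal E_P(f)/1.8$. If $d_{\rm TV}(\nu P^N,\Pi)\le1/4$, this probability is at least $0.2$. Therefore

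$$
t_{\rm warm}(\varepsilon)\ge\frac1{3\mathcal E_P(f)} .
\tag{11}
$$

Combining (8), (10) and (11) proves the theorem. ∎

### A.3 Proofs of Theorems 3.2 and 3.3

Fix $U$. We compare the isotropic move (4) with an auxiliary move that takes shorter steps along $u_1$. The auxiliary move has a high acceptance probability. Applying the conductance argument to it avoids squaring the small acceptance probability of the actual chain.

For $\beta\in(0,1/100]$, define

$$
S=1+\sum_{j\ge2}\lambda_j,\qquad
t=\frac\beta S,\qquad
t_1=\frac\beta{\max\{S,1+\lambda_1\}},\qquad
t_2=\dots=t_d=t,
$$

and let $T=\operatorname{diag}(t_1,\dots,t_d)$. We have $S(1+\lambda_1)\le1+e_1+e_2$. Since $\sum_{j\ge2}\lambda_j^2\le\lambda_1\sum_{j\ge2}\lambda_j$, we also have $S^2\le2(1+e_1+e_2)$. Together with $S\ge1+\lambda_d$, this gives

$$
t(1+\lambda_d)\le t_j(1+\lambda_j)\le\beta,\qquad
\operatorname{tr}(T\Lambda)\le2\beta,\qquad
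(1+\lambda_d)\sqrt{t\,t_1}\ge\frac\beta{\sqrt2\,\tau}.
\tag{12}
$$

Let $Q_T(\theta,\cdot)$ be the law of

$$
\theta'=\theta-D\theta+T^{1/2}\xi,\qquad D=I-(I-T)^{1/2},\qquad\xi\sim\gamma .
$$

Note that $0\preceq D\preceq T$.

**Lemma 3** (Restricted Poincaré inequality). *Let $\Omega$ be a compact convex set with nonempty interior, and let $\alpha\in(0,1]$. Suppose that for all $\theta\in\Omega$,*

$$
I+\nabla^2\Psi(\theta)\succeq\alpha(I+\Lambda),\qquad
\mathbb E_\xi\big(\Psi(\theta')-\Psi(\theta)\big)_+\le\tfrac1{20},\qquad
\beta(|\theta_1|+10)^2\le1 .
\tag{13}
$$

*Let $r_1\ge\max_\Omega|\theta|+10\sqrt d$. For every bounded $f$ there is $c_f\in[\inf f,\sup f]$ such that*

$$
\int_\Omega(f-c_f)^2L\,d\gamma\le
C_*\int_{|\theta|,|\theta'|\le r_1}(f(\theta)-f(\theta'))^2\min\{L(\theta),L(\theta')\}\,d\Gamma_t ,
$$

*where $C_*=C\tau/(\alpha\beta)\ge1$ and $C$ is absolute.*

*Proof.* Let $\varpi$ be the normalized restriction of $L\gamma$ to $\Omega$. For $\theta\in\Omega$, let $\mathsf K(\theta,\cdot)$ be $Q_T(\theta,\cdot)$ weighted by

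$$
\min\{1,L(\theta')/L(\theta)\}\;1\{|\xi_1|\le10,\ |\xi|\le10\sqrt d\}.
$$

By (13) and Chebyshev's inequality, this measure has mass at least $0.9$.

Put $g=t(1+\lambda_d)\le1$. Suppose $\theta,\tilde\theta\in\Omega$ and $|W(\theta-\tilde\theta)|\le\sqrt g/2$. By (12), $|T^{-1/2}(\theta-\tilde\theta)|\le1/2$, so the two proposal laws are within $0.2$ in total variation. Thus, for every Borel set $E$,

$$
\mathsf K(\theta,E^c)+\mathsf K(\tilde\theta,E)\ge0.6 .
$$

It follows that the sets

$$
E_1=\{\theta\in\Omega\cap E:\mathsf K(\theta,E^c)<0.3\},\qquad
E_2=\{\theta\in\Omega\setminus E:\mathsf K(\theta,E)<0.3\}
$$

are at distance at least $\sqrt g/2$ in the coordinates $W\theta$. Let $E_3=\Omega\setminus(E_1\cup E_2)$.

We use the isoperimetric inequality of Cousins and Vempala (2014): if a probability density is a log-concave function times the $N(0,\alpha^{-1}I)$ density, then every measurable three-set partition satisfies

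$$
\varpi(E_3)\ge(\log2)\sqrt\alpha\,\operatorname{dist}(E_1,E_2)\,\varpi(E_1)\varpi(E_2).
$$

By (13), it applies to $\varpi$ in the coordinates $W\theta$. Put $p=\min\{\varpi(E),\varpi(E^c)\}$. Either $\varpi(E_3)\ge p/2$, or $\varpi(E_1)\varpi(E_2)\ge p/8$. In both cases,

$$
\int|1_E(\theta)-1_E(\theta')|\,\varpi(d\theta)\mathsf K(\theta,d\theta')\ge0.3\,\varpi(E_3)\ge\phi\,p,
\qquad\phi=c\sqrt{\alpha g}\le1 .
$$

Let $c_f$ be a $\varpi$-median of $f$, and let $u$ be $(f-c_f)_+$ or $(f-c_f)_-$. Write

$$
X=\int u^2d\varpi,\qquad Y=\int(u(\theta)-u(\theta'))^2\,\varpi(d\theta)\mathsf K(\theta,d\theta').
$$

Integrate the preceding inequality over the level sets of $u^2$. Using $|a^2-b^2|\le2a|a-b|+(a-b)^2$ for $a,b\ge0$, we obtain $\phi X\le2\sqrt{XY}+Y$. Hence $X\le6Y/\phi^2$. Adding the two parts gives

$$
\int(f-c_f)^2d\varpi\le\frac C{\alpha g}\int(f(\theta)-f(\theta'))^2\,\varpi(d\theta)\mathsf K(\theta,d\theta').
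\tag{14}
$$

It remains to replace $\Gamma_T=\gamma(d\theta)Q_T(\theta,d\theta')$ by $\Gamma_t$. They differ only in the first pair of coordinates. A standard bivariate normal law with correlation $a$ has density

$$
\frac1{2\pi\sqrt{1-a^2}}\exp\Big(-\frac{(x+x')^2}{4(1+a)}-\frac{(x-x')^2}{4(1-a)}\Big).
$$

Comparing $a=\sqrt{1-t}$ with the larger correlation $\sqrt{1-t_1}$ gives

$$
\frac{d\Gamma_t}{d\Gamma_T}\ge\sqrt{t_1/t}\;e^{-t(\theta_1+\theta_1')^2/4}.
$$

The pairs contributing to (14) satisfy $|\theta|,|\theta'|\le r_1$ and $|\theta_1'|\le|\theta_1|+10$. By (13), the last exponential is at least $e^{-1}$ on these pairs. The resulting constant is $C\sqrt{t/t_1}/(\alpha g)$, which is at most $C\tau/(\alpha\beta)$ by (12). ∎

**Lemma 4** (A suitable set). *Put $\sigma=\varepsilon^4/5$. There are deterministic $\alpha,\beta$ such that, with probability at least $1-\delta$, some $\Omega$ satisfies the hypotheses of Lemma 3 and $\pi(\Omega^c)\le\sigma$. On this event, $r_1$ can be chosen deterministically, and $|\nabla\Psi|$ has a deterministic bound on each bounded set. These choices do not depend on $U$.*

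*In the Gaussian case, $\alpha=1$ and $\beta=c_1\delta/\log(1/\varepsilon)$. In the general case, $\alpha,\beta,r_1$ depend only on $\pi_0,\delta,\varepsilon$.*

*Proof.* Consider first the Gaussian case. The posterior is $N(\bar\theta,W^{-2})$, where $\mathbb E\bar\theta_j^2=\lambda_j/(1+\lambda_j)$. By (12) and Markov's inequality, with probability at least $1-\delta$,

$$
\bar\theta^\top T\bar\theta\le4\beta/\delta,\qquad\bar\theta_1^2\le2/\delta .
$$

Put $\zeta=\theta-\bar\theta$ and $R^2=4\log(6/\sigma)$. Let $\Omega$ be the set on which each of

$$
\zeta_1,\qquad\zeta,\qquad T^{1/2}\Lambda\zeta,\qquad\bar\theta^\top D(I-\Lambda)\zeta
$$

has norm at most $R$ times its root mean square under $\pi$. By (12), these root mean squares are at most $1$, $\sqrt d$, $\sqrt{2\beta}$ and $(\beta\,\bar\theta^\top T\bar\theta)^{1/2}$, respectively.

A nonzero centered Gaussian vector $G$ satisfies $\mathbb E\exp\{|G|^2/(4\mathbb E|G|^2)\}\le\sqrt2$, by Jensen's inequality. Hence $\pi(\Omega^c)\le4\sqrt2\,e^{-R^2/4}\le\sigma$.

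We have $\nabla\Psi(\theta)=\Lambda\zeta-\bar\theta$. With $\Delta=\theta'-\theta$,

$$
\nabla\Psi(\theta)^\top\Delta=\bar\theta^\top D\bar\theta+\bar\theta^\top D(I-\Lambda)\zeta-\zeta^\top D\Lambda\zeta+(\Lambda\zeta-\bar\theta)^\top T^{1/2}\xi
$$

and

$$
\tfrac12\Delta^\top\Lambda\Delta\le2\bar\theta^\top D^2\Lambda\bar\theta+2\zeta^\top D^2\Lambda\zeta+\xi^\top T\Lambda\xi .
$$

Since $D\preceq I/2$ and $D\Lambda\preceq I/2$, adding these gives

$$
\Psi(\theta')-\Psi(\theta)\le2\bar\theta^\top T\bar\theta+\bar\theta^\top D(I-\Lambda)\zeta+(\Lambda\zeta-\bar\theta)^\top T^{1/2}\xi+\xi^\top T\Lambda\xi .
$$

For $\theta\in\Omega$ and $\beta\le\delta$, the expected positive part is at most $CR\sqrt{\beta/\delta}$. Also $|\theta_1|\le\sqrt{2/\delta}+R$. Since $R^2\le C\log(1/\varepsilon)$, a small $c_1$ ensures (13). The deterministic bounds follow from $|\bar\theta|^2\le4\beta/(\delta t_1)$.

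In the general case, apply Lemma 1 with $\sigma/2$ in place of $\sigma$, and take $\Omega=\{|\theta|\le r_0,\ |z|\le R\}$. A large constant $R$ gives $\pi(\Omega^c)\le\sigma$. By (5), we may take $\alpha=e^{-r_0}/4$. For $\theta\in\Omega$, (12) and Lemma 1 give

$$
|W\Delta|\le\sqrt\beta\,(r_0+|\xi|),\qquad
\Psi(\theta')-\Psi(\theta)\le(C+R)|W\Delta|+\tfrac12|W\Delta|^2 .
$$

A small constant $\beta$ therefore ensures (13). Take $r_1=r_0+10\sqrt d$. Lemma 1 also supplies the gradient bound. ∎

**Lemma 5** (From variance to mixing). *Let $P$ be $\Pi$-reversible and $C_1\ge1$. Suppose that, for all bounded $f$,*

$$
\operatorname{Var}_\Pi f\le C_1\mathcal E_{P^2}(f)+\varepsilon^4(\sup f-\inf f)^2 .
\tag{15}
$$

*Then $t_{\rm warm}(\varepsilon)\le\lceil3C_1\log(1/\varepsilon)\rceil$.*

*Proof.* For $\nu\le\Pi/\varepsilon$, the density $f_N=P^N(d\nu/d\Pi)$ of $\nu P^N$ takes values in $[0,1/\varepsilon]$. Its variance $v_N$ satisfies $v_0\le1/\varepsilon$ and

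$$
v_{N+1}=v_N-\mathcal E_{P^2}(f_N)\le(1-1/C_1)v_N+\varepsilon^2/C_1 .
$$

Thus $v_N\le e^{-N/C_1}/\varepsilon+\varepsilon^2$. The claim follows from $d_{\rm TV}(\nu P^N,\Pi)\le\sqrt{v_N}/2$. ∎

**Proof of Theorem 3.3.** The autoregressive kernel in (4) is a positive operator on $L^2(\gamma)$. Since

$$
\min\{L(\theta),L(\theta')\}=\int_0^\infty1\{L(\theta)>u\}\,1\{L(\theta')>u\}\,du,
$$

the pCN kernel $P$ is positive on $L^2(\pi)$. Hence $\mathcal E_{P^2}\ge\mathcal E_P$. On the event of Lemma 4, split $\int(f-c_f)^2d\pi$ over $\Omega$ and $\Omega^c$. Lemma 3 gives (15) with $C_1=2C_*$, and Lemma 5 completes the proof. ∎

**Proof of Theorem 3.2.** Work on the event of Lemma 4.

**Step 1: the parameters.** Take $t$ and $r_1$ as above. Choose $A_0$ so that $A_0^{-1}\le\pi_0/\gamma\le A_0$ on the cube of Algorithm 1. In the Gaussian case $A_0=1$. In the general case $A_0$ does not depend on the design, because $r_1$ does not.

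Divide the cube by successive $\pi_0$-quantiles into $l^d$ boxes $C_i$ of equal mass $w_0$. Their diameters tend to zero as $l\to\infty$. By the gradient bound in Lemma 4, we can fix a deterministic $l$ such that

$$
L_i\le L\le2L_i
$$

on the $1/l$-neighborhood of each $C_i$, where $L_i$ is the infimum of $L$ there. None of these parameters depends on $U$.

Set $p_{ij}=\Gamma_t(C_i\times C_j)/(A_0w_0)$. This matrix is symmetric, has positive entries, and has row sums at most one.

Assumption 2 implies that the empirical distribution of the centers converges weakly to $\pi_0$. The empirical quantiles therefore converge, so $\widehat C_i\to C_i$ and $n_B/B\to w_0$. The bipartite degree between $V_i$ and $V_j$, divided by $n_B$, tends to $p_{ij}$. For large $B$, every grouped anchor has degree at most $3n_B$.

**Step 2: two transitions.** Define

$$
G_i=\{(\theta,b):b\in V_i,\ |\theta-m_b|\le1/(2l)\},\qquad\mu_i=\mu(\cdot\mid G_i).
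$$

Then $\mu(G_i)\to w_0$. For large $B$, we have $L_i\le L\le2L_i$ on $G_i$, and $K_h$ gives mass at least $1/2$ to the ball of radius $1/(2l)$.

Let $(\theta,b)\in G_i$ and $(\theta',b')\in G_j$ have adjacent anchors. Both $q(b,b')$ and $q(b',b)$ are at least $1/(6n_B)$. By (2), the transition density between these states is at least

$$
\frac1{12n_B}\min\{1,L_j/L_i\}\,K_h(\theta'-m_{b'}).
$$

Now let $b\in V_i$ and $b'\in V_j$ be arbitrary. For large $B$, they have at least $n_Bp_{ij}/2$ common neighbors in $V_i$ if $j\ne i$, and at least $n_B-2$ if $j=i$. Summing over these intermediate anchors shows that, for $\omega\in G_i$,

$$
P^2(\omega,\cdot)\ge c\,\mu_i+c\sum_{j\ne i}p_{ij}\min\{1,L_j/L_i\}\,\mu_j ,
$$

with $c$ absolute. For bounded $f$, put $f_i=\mu_i(f)$. Jensen's inequality then gives

$$
\mathcal E_{P^2}(f)\ge\frac{c\,w_0}{\widehat Z}\Big[\sum_iL_i\operatorname{Var}_{\mu_i}f+\sum_{i,j}p_{ij}\min\{L_i,L_j\}(f_i-f_j)^2\Big].
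\tag{16}
$$

**Step 3: transferring the Poincaré inequality.** Let

$$
\mathcal I=\{i:\pi_0(C_i\cap\Omega)\ge w_0/2\},\qquad G=\bigcup_{i\in\mathcal I}G_i .
$$

Apply Lemma 3 to the function equal to $f_i$ on $C_i$ and to $f_1$ outside the cube. This is legitimate for every $U$, since $\Gamma_t$ is rotation invariant and the cube contains the ball of radius $r_1$. For $i\in\mathcal I$ we have $\int_{C_i\cap\Omega}L\,d\gamma\ge L_iw_0/(2A_0)$. Hence, for some $c_f\in[\inf f,\sup f]$,

$$
\sum_{i\in\mathcal I}L_i(f_i-c_f)^2\le4A_0^2C_*\sum_{i,j}p_{ij}\min\{L_i,L_j\}(f_i-f_j)^2 .
$$

Together with (16), this yields

$$
\int_G(f-c_f)^2d\Pi
\le\frac{4w_0}{\widehat Z}\sum_{i\in\mathcal I}L_i\big[\operatorname{Var}_{\mu_i}f+(f_i-c_f)^2\big]
\le CA_0^2C_*\,\mathcal E_{P^2}(f).
$$

For $i\notin\mathcal I$ we have $\pi(C_i)\le4\pi(C_i\setminus\Omega)$. Since $\Omega$ lies in the cube, $\pi(\bigcup_{i\in\mathcal I}C_i)\ge1-4\sigma$. The likelihood is bounded and continuous, so $\Pi(G_i)\to\pi(C_i)$. Thus $\Pi(G^c)\le5\sigma=\varepsilon^4$ for large $B$.

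We have shown that, for every outcome in the event of Lemma 4, inequality (15) holds for all large $B$ with $C_1=CA_0^2\tau/(\alpha\beta)$. Lemma 5 completes the proof. ∎

### A.4 Proofs of Corollary 3.4 and Propositions 3.5–3.6

**Proof of Corollary 3.4.** Let $r=\operatorname{rank}\Lambda$. Up to a factor free of $\theta$, the likelihood is

$$
\prod_{j\le r}\exp\{-(Y_j-\sqrt{\lambda_j}\,u_j^\top\theta)^2/2\},
$$

where the $Y_j$ are marginally independent $N(0,1+\lambda_j)$ variables. Assumption 2 and Gaussian integration give

$$
\kappa\longrightarrow\sqrt{\det(I+\Lambda)}\,\exp\Big(\frac12\sum_{j\le r}\frac{Y_j^2}{1+\lambda_j}\Big).
$$

If $r\le\min\{2,d-1\}$, then $\sqrt{\det(I+\Lambda)}=\tau$. Moreover, the exponential factor exceeds $2/\delta$ with probability at most $\delta/2$. Apply Theorem 3.1 with $\delta/2$. ∎

**Proof of Proposition 3.5.** Use the Gaussian-case $f$ and $D_U$ from Appendix A.2. Under the uniform proposal, $\theta$ and $\theta'$ are independent with law $\widetilde\pi$. Since $D_U\le4$, their contribution to (7) is at most

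$$
2\rho\,\mathbb E_{v\sim N(0,2I)}e^{-v^\top\Lambda v/8}+o(1)=2\rho\det(I+\Lambda/2)^{-1/2}+o(1).
$$

For the graph proposals, fix $a>0$ and partition $\mathbb R^d$ into cubes of diameter $a$. Each fixed cube eventually contains more than $k$ centers. By tightness, only $o(B)$ centers have their $k$th neighbor farther away than $a$. The graph therefore has $o(kB)$ edges longer than $a$.

Every degree is at least $k$, so a graph proposal from a uniform anchor uses such an edge with probability $o(1)$. Since $K_h$ concentrates at zero, $\theta'-\theta\to0$ in probability under graph proposals. Their contribution to (7) is thus $o(1)$. Markov's inequality, (8) and (11) give the claim. ∎

**Proof of Proposition 3.6.** Fix $\theta$. By (2), the acceptance probability from $(\theta,b)$, averaged over $b$, is at most

$$
\frac1B\sum_{b,b'}q(b',b)\int\frac{L(\theta')}{L(\theta)}K_h(\theta'-m_{b'})\,d\theta'=\frac{\widehat Z}{L(\theta)} .
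$$

Some anchor $b$ therefore has holding probability at least $1-\widehat Z/L(\theta)$. The target has no atoms. Letting $L(\theta)$ approach its supremum, we find that the worst-start distance after $N$ steps is at least $(1-1/\kappa)^N$. For $\kappa>1$, the claim follows from $-\log(1-1/\kappa)\le1/(\kappa-1)$. For $\kappa=1$ it is trivial. ∎
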